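# A Contingency Table Proof of Consistency for the Semiparametric Functional Generalized Linear Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Hu and Cao (2026) proposed a functional generalized linear model whose unspecified baseline distributions are linked by a density ratio model, and gave a consistency theorem for its penalized empirical likelihood estimator. We give an elementary proof of consistency. On a fixed contingency table, the unknown masses and normalizing constants cancel from the likelihood. Jensen's inequality then forces the fitted cell probabilities to approach the observed ones. The proof uses no uniform law of large numbers, likelihood equations or weak compactness of distributions. We obtain every conclusion of the theorem, including the case of approximate minimizers, under identifiability and explicit moment and tail conditions. Uniform convergence of the baseline estimates holds even when the baselines have atoms.

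**Keywords:** block approximation; consistency; density ratio model; empirical likelihood; functional data.

## 1. Introduction

Crop yields recorded in different years come from related but distinct populations, and each yield depends on a whole season of weather. To analyze such data, Hu, Hu and Cao (2026) model a response $Y$ in population $k$, given scalar predictors $z$ and a curve $x$, by

$$
\Pr(Y\in dy\mid k,z,x)\propto e^{(z^\top\gamma_k+\langle x,\beta_k\rangle)y}\,G_k(dy),
\qquad
G_k(dy)=e^{\alpha_k+\theta_k^\top q(y)}\,G_0(dy),
\tag{1}
$$

for $k=0,\dots,m$, with $\alpha_0=0$ and $\theta_0=0$. The basis $q$ is known and the distribution $G_0$ is not. Model (1) combines the density ratio model of Anderson (1979) with a functional version of the proportional likelihood ratio model of Luo and Tsai (2012).

Two features make consistency difficult. First, empirical likelihood introduces one unknown mass per observation, and the optimal masses are defined only implicitly. Second, every likelihood term has a normalizing constant that depends on all the masses and on an unbounded exponential tilt.

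The usual route for estimators of this kind goes back to Murphy (1994). One extracts a convergent subsequence of baseline estimates and passes to the limit in the likelihood with Glivenko–Cantelli arguments. Profiling out the masses is another route. Goldberg and Gorfine (2019) discuss its difficulties and prove their results for responses with finite support. Lang, Liu and Qin (2026) obtain rates for general, uniformly bounded tilts through a second-order expansion and a new $U$-process inequality. Our argument never takes the limit of an estimated normalizing constant or mass.

### 1.1 Interpretation of the likelihood as a two-way table

Arrange the observed predictors as rows and the observed responses as columns. The fitted log probability of a pair is a row effect, plus a column effect, plus an interaction linear in $(\gamma,\beta,\theta)$. This is the log-bilinear structure studied by Osius (2009). The normalizing constants are the row effects and the masses are the column effects.

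Now group the rows and columns into finitely many classes, and spread each observation evenly over its cell. Both margins are preserved, so both kinds of effect contribute exactly as before. Only the linear interaction changes, and an ordinary law of large numbers controls that change.

This spreading is the block approximation of Carlier, Duval, Peyré and Schmitzer (2017, Definition 2.9), who used it for entropic optimal transport. The connection between that subject and bilinear association models appears in Dupuy and Galichon (2014). We also borrow Murphy's device of comparing the estimator with a discrete version of the truth, using inverse weights as in Vardi (1985).

This paper makes two contributions. First, it reduces consistency to one inequality on a finite table, inequality (S2) below. Second, it shows that the baseline estimates converge on every Borel set, with no continuity assumption on $G_0$ or $q$.

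## 2. Estimation

### 2.1 Empirical likelihood

Write $u=(k,z,x)$, where $x$ belongs to $L^2$ of a compact interval. The responses lie in a Borel set $\mathcal Y\subseteq\mathbb R$, and $q$ is a Borel function on $\mathcal Y$. Regard $\psi=(\gamma,\beta,\theta)$ as an element of a product of Euclidean and $L^2$ spaces. Define the vector $T(u,y)$ in this Hilbert space by

$$
\langle\psi,T(u,y)\rangle=\eta_\psi(u)\,y+\theta_k^\top q(y),
\qquad
\eta_\psi(u)=z^\top\gamma_k+\langle x,\beta_k\rangle .
$$

The conditional law in (1) is then proportional to $e^{\langle\psi,T(u,y)\rangle}G_0(dy)$. A superscript $0$ marks true values.

Pool the $N=n_0+\dots+n_m$ observations as $(u_i,y_i)$, and put $T_{ij}=T(u_i,y_j)$. For $G_0=\sum_jp_j\delta_{y_j}$, the probability of the $j$th response given the $i$th predictor is

$$
\pi_{ij}=\frac{p_je^{\langle\psi,T_{ij}\rangle}}{A_i},
\qquad
A_i=\sum_jp_je^{\langle\psi,T_{ij}\rangle}.
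\tag{2}
$$

The empirical log-likelihood is $\sum_i\log\pi_{ii}$. The intercepts cancel from it and are determined by $e^{-\alpha_k}=\sum_jp_je^{\theta_k^\top q(y_j)}$.

### 2.2 Penalized B-spline estimator

We use the objective and parameter space of Hu, Hu and Cao (2026). Let $\Xi$ be a compact set containing $(\gamma^0,\theta^0)$. For constants $R>\max_k\|\beta_k^0\|$ and $C>\max_k\|(\beta_k^0)''\|^2$, let

$$
\mathcal B=\{\beta\in W^{2,2}:\|\beta\|\le R,\ \|\beta''\|^2\le C\},
$$

where all function norms are $L^2$ norms. Let $\mathcal B_N$ be the intersection of $\mathcal B$ with the span of the $n_b$ B-splines. Let $V:\mathbb R\to[1,\infty)$ be continuous with $V(y)\to\infty$ as $|y|\to\infty$, and let $\int V\,dG_0^0<M_G<\infty$.

The admissible set $\mathcal A_N$ is defined by

$$
(\gamma,\theta)\in\Xi,\quad \beta_k\in\mathcal B_N,\quad p_j>0,\quad \sum_jp_j=1,\quad \sum_jp_jV(y_j)\le M_G,
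\tag{3}
$$

and the objective is

$$
\mathcal Q_N(\psi,p)=-\sum_i\log\pi_{ii}+\lambda_N\sum_k\|\beta_k''\|^2 .
$$

Every admissible $\psi$ lies in $\Psi=\{\psi:(\gamma,\theta)\in\Xi,\ \beta_0,\dots,\beta_m\in\mathcal B\}$. This set is compact, because $\mathcal B$ is closed, bounded and convex in $W^{2,2}$, which embeds compactly in $L^2$.

## 3. Theoretical Results

Hu, Hu and Cao place their Conditions (C1)–(C6) and their proof in a supplement that was not available to us. Their main text says that the conditions concern sampling, identification, tail integrability, spline feasibility and smoothing. We state what our proof needs under those same headings. We have not been able to compare the two lists, or the two proofs, line by line.

**(A1) Sampling.** The $m+1$ samples are independent, each is i.i.d. from (1), and $n_k/N\to\rho_k>0$.

Let $P$ be the law of $(U,Y)$ when population $k$ is drawn with probability $\rho_k$. Let $\mu$ and $H$ be its marginals.

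**(A2) Identification.** If $\psi\in\Psi$ and a distribution $G$ with $\int V\,dG\le M_G$ give the true conditional law for $\mu$-almost every $u$, then $\psi=\psi^0$.

**(A3) Integrability.** The variables $\|Z\|$, $\|X\|$, $|Y|$ and $\|q(Y)\|$ have finite means. Moreover,
$$(\|z\|+\|x\|)\,|y|\le a(u)+b(y)$$
for some $[0,\infty]$-valued $a\in L^1(\mu)$ and $b\in L^1(H)$.

**(A4) Tails.** For each $k\ge1$, $e^{\theta_k^\top q(y)}/V(y)\to0$ as $|y|\to\infty$ in $\mathcal Y$, uniformly for $\theta_k$ in some neighborhood of $\theta_k^0$.

**(A5) Spline feasibility.** There are $\beta_{k,N}\in\mathcal B_N$ with $\|\beta_{k,N}-\beta_k^0\|\to0$.

**(A6) Smoothing.** The possibly random $\lambda_N\ge0$ satisfies $\lambda_N/N\xrightarrow{p}0$.

Condition (A2) asks only that $\psi$ be identifiable in the parameter space. The bound in (A3) holds if $\|Z\|$, $\|X\|$ and $Y$ have second moments. It also follows from the first moments if the predictors or the responses are bounded.

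**Theorem 1 (Consistency).** *Assume (A1)–(A6). Let $(\hat\psi,\hat p)\in\mathcal A_N$ satisfy*
$$\mathcal Q_N(\hat\psi,\hat p)\le\inf_{\mathcal A_N}\mathcal Q_N+e_N,\qquad 0\le e_N=o_p(N),$$
*and let $\hat\alpha_k$ and $\hat G_k$ be the corresponding intercepts and baselines. Then*

$$
\|\hat\gamma-\gamma^0\|+\|\hat\alpha-\alpha^0\|+\|\hat\theta-\theta^0\|+\max_k\|\hat\beta_k-\beta_k^0\|\xrightarrow{p}0 .
$$

*Moreover, $\hat G_k(F)\xrightarrow{p}G_k^0(F)$ for every $k$ and every Borel set $F$, and the distribution functions satisfy*

$$
\max_k\sup_y|\hat G_k(y)-G_k^0(y)|\xrightarrow{p}0 .
$$

*In particular, $\hat G_k\Rightarrow G_k^0$ in probability. If $G_0^0$ is continuous, so is every $G_k^0$.*

The complete proof is in the Supplementary Material below.

## 4. Examples

Condition (A2) follows from the usual nondegeneracy assumptions:

- $G_0^0$ is not a point mass.
- No nontrivial linear combination of the components of $q(Y)$ is almost surely constant.
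- Within each population, $Z^\top v+\langle X,f\rangle$ is almost surely constant only for $(v,f)=0$.

Indeed, equal conditional laws make $\langle\psi-\psi^0,T(u,y)\rangle$ almost everywhere a function of $u$ plus a function of $y$. Comparing two values of $y$ shows that $\eta_\psi-\eta_{\psi^0}$ is constant in each population, so $(\gamma,\beta)=(\gamma^0,\beta^0)$. Population $0$ then gives $G=G_0^0$, and the other populations give $\theta=\theta^0$.

Condition (A5) holds for cubic splines whose mesh tends to zero. Approximate $(\beta_k^0)''$ in $L^2$ by linear splines and integrate twice. The strict inequalities defining $R$ and $C$ put the result in $\mathcal B_N$ for large $N$.

Consider finally the simulation designs of Hu, Hu and Cao (2026), with the Wiener curve and the uniform scalar predictors drawn independently. The baselines are normal or truncated normal with scales $\sigma_k$, and $q(y)=(y,y^2)^\top$. Nondegeneracy and second moments give (A2) and (A3). The true coefficient of $y^2$ is $1/(2\sigma_0^2)-1/(2\sigma_k^2)$. Hence $V(y)=e^{sy^2}$ is $G_0^0$-integrable and satisfies (A4) when $s$ is slightly below $1/(2\sigma_0^2)$.

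## 5. Conclusion and Discussion

The masses and normalizing constants in (2) are column and row effects, so an average that preserves both margins removes them. This allows the likelihood to be compared with that of a finite multinomial model. The comparison holds at every admissible point, so active constraints and approximate minimizers need no separate treatment.

The argument fixes the table before the sample size grows, and therefore gives no rate of convergence. Rates would require a table that grows with $N$ and a quantitative form of (A2).

## Supplementary Material: Proof of Theorem 1

Besides elementary measure theory, we use two standard facts:

- The law of large numbers holds for integrable variables in a separable Hilbert space. By (A1), pooled sample means therefore converge to means under $P$.
- Pinsker's inequality: probability vectors $s,t$ satisfy $2|s(B)-t(B)|^2\le\sum_ls_l\log(s_l/t_l)$ for every set $B$ of indices.

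Add $\|q\|$ to $b$, so that $\|T(u,y)\|\le a(u)+b(y)$. Put

$$
\Lambda=\max_{\psi\in\Psi}\|\psi\|,\qquad L(\psi,p)=\frac1N\sum_i\log(N\pi_{ii}),\qquad \hat L=L(\hat\psi,\hat p).
$$

### S.1 A lower bound for the likelihood

Define

$$
w=e^{\langle\psi^0,T\rangle},\quad
A(u)=\int w\,dG_0^0,\quad
h(y)=\int\frac wA\,d\mu,\quad
r(u,y)=\frac{w(u,y)}{A(u)h(y)} .
$$

Then $dH=h\,dG_0^0$ and $dP=r\,d(\mu\otimes H)$.

Since $|\log w|\le\Lambda(a+b)$, we have $A\ge ce^{-\Lambda a}$ and $h\ge ce^{-\Lambda b}$ for some $c>0$. Thus $\log r\le2\Lambda(a+b)-2\log c$. Also $-\log r\le1/r$ and $\int r^{-1}dP=1$. Hence $\log r\in L^1(P)$. Write $I=\int\log r\,dP$, the mutual information of $U$ and $Y$.

**Lemma 1.** $\hat L\ge I-o_p(1)$.

*Proof.* Let $\tilde\psi$ be $\psi^0$ with each $\beta_k^0$ replaced by $\beta_{k,N}$, and let $\delta=\|\tilde\psi-\psi^0\|\to0$. Take probabilities

$$
\tilde p_j\propto e^{-\delta b(y_j)}/h(y_j).
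$$

For $g=1$ and $g=V$,

$$
\frac1N\sum_j\frac{g(y_j)e^{-\delta b(y_j)}}{h(y_j)}\xrightarrow{p}\int g\,dG_0^0 ,
$$

by the law of large numbers and because $\int g\,(1-e^{-\delta b})\,dG_0^0\to0$. So $(\tilde\psi,\tilde p)\in\mathcal A_N$ with probability tending to one. On that event,

$$
\hat L\ge L(\tilde\psi,\tilde p)-\{(m+1)C\lambda_N+e_N\}/N=L(\tilde\psi,\tilde p)-o_p(1).
$$

Put $r_{ij}=r(u_i,y_j)$ and $\bar r_i=N^{-1}\sum_jr_{ij}$. Applying $|\langle\tilde\psi-\psi^0,T\rangle|\le\delta(a+b)$ to the numerator and denominator in (2) gives

$$
N\tilde\pi_{ii}\ge e^{-2\delta\{a(u_i)+b(y_i)\}}\,r_{ii}/\bar r_i .
$$

Therefore $L(\tilde\psi,\tilde p)\ge I-o_p(1)-N^{-1}\sum_i\log^+\bar r_i$. Observations within a population are exchangeable, so it suffices to show that $\mathbb E\log^+\bar r_i\to0$ for the first observation $i$ of each population.

Conditionally on that observation, the law of large numbers gives $\bar r_i\xrightarrow{p}\int r(u_i,y)\,H(dy)=1$. Moreover,

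$$
\log^+\bar r_i\le\log(1+r_{ii})+\Big(\frac1N\sum_{j\ne i}r_{ij}\Big)^{1/2}.
$$

The first term is a fixed integrable variable, and the second has second moment at most $1/\min_k\rho_k$. Thus $\log^+\bar r_i$ is uniformly integrable, and its mean tends to zero. $\square$

### S.2 The contingency table

Define the fitted joint law

$$
\hat P=\frac1N\sum_{i,j}\hat\pi_{ij}\,\delta_{(u_i,y_j)} .
$$

**Lemma 2.** $\hat P(B)\xrightarrow{p}P(B)$ *for every measurable rectangle $B$.*

*Proof.* Fix finite partitions of the predictor space into sets $E$ and of $\mathcal Y$ into sets $F$, such that $B$ is a union of cells $E\times F$. Discard the classes of probability zero, which almost surely contain no observations. With probability tending to one, all remaining classes are occupied. Let $P_N$ be the empirical law, with marginals $\mu_N$ and $H_N$.

For an array $s=(s_{ij})$, let $\operatorname{av}_{E,F}s$ be its average over all pairs $(i,j)$ with $u_i\in E$ and $y_j\in F$. Put

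$$
D(s)=\frac1N\sum_is_{ii}-\sum_{E,F}P_N(E\times F)\operatorname{av}_{E,F}s .
$$

If $s_{ij}$ depends only on $i$ or only on $j$, then $D(s)=0$. Since $\log(N\hat\pi_{ij})=\langle\hat\psi,T_{ij}\rangle+\log(N\hat p_j)-\log\hat A_i$, it follows that

$$
D\big(\log(N\hat\pi)\big)=\langle\hat\psi,D(T)\rangle\le\Lambda\|D(T)\| .
\tag{S1}
$$

In each cell, Jensen's inequality gives

$$
\operatorname{av}_{E,F}\log(N\hat\pi)\le\log\operatorname{av}_{E,F}(N\hat\pi)=\log\frac{\hat P(E\times F)}{\mu_N(E)H_N(F)} .
$$

Substituting in (S1) and rearranging, we obtain

$$
\sum_{E,F}P_N(E\times F)\log\frac{P_N(E\times F)}{\hat P(E\times F)}\le I_N-\hat L+\Lambda\|D(T)\|,
\tag{S2}
$$

where

$$
I_N=\sum_{E,F}P_N(E\times F)\log\frac{P_N(E\times F)}{\mu_N(E)H_N(F)} .
$$

The quantity $I_N$ converges to the same expression with $P,\mu,H$ in place of $P_N,\mu_N,H_N$. This limit is at most $I=\int r\log r\,d(\mu\otimes H)$, by Jensen's inequality for $t\log t$ in each cell. Lemma 1 and Pinsker's inequality now turn (S2) into

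$$
2\,|\hat P(B)-P_N(B)|^2\le\Lambda\|D(T)\|+o_p(1).
\tag{S3}
$$

It remains to make $D(T)$ small. Draw $(U,Y)$ from $P$. If it falls in $E\times F$, draw $(U^*,Y^*)$ from $\mu(\cdot\mid E)\otimes H(\cdot\mid F)$. Then $U^*\sim\mu$ and $Y^*\sim H$. Each of the finitely many blocks of $T$ is an integrable function of $u$ times an integrable function of $y$. Its cell averages are thus products of sample means, and

$$
D(T)\xrightarrow{p}\mathbb E\{T(U,Y)-T(U^*,Y^*)\}.
\tag{S4}
$$

By separability, the partitions can be chosen so that, outside classes of total probability at most $\varepsilon$, both $u$ and $(y,q(y))$ vary by at most $\varepsilon$ within each class. Since $T$ is continuous in $(u,y,q(y))$, the difference in (S4) tends to zero in probability as $\varepsilon\to0$. Its norm is at most $a(U)+b(Y)+a(U^*)+b(Y^*)$. These four integrable variables have laws that do not depend on the table, so the difference is uniformly integrable.

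The limit in (S4) can therefore be made arbitrarily small. Now (S3) and $P_N(B)\xrightarrow{p}P(B)$ prove the lemma. $\square$

By uniform approximation with step functions, Lemma 2 also gives

$$
\int_{E\times F}\phi\big(s(u),t(y)\big)\,d(\hat P-P)\xrightarrow{p}0
\tag{S5}
$$

whenever $\phi$ is continuous and $s,t$ are bounded measurable Euclidean-valued functions on $E$ and $F$.

### S.3 Recovering the parameters

Removing the tilt from $\hat P$ leaves a product measure:

$$
\hat\nu:=e^{-\langle\hat\psi,T\rangle}\hat P=\hat\kappa\otimes\hat G_0,
\qquad
\hat\kappa=\frac1N\sum_i\hat A_i^{-1}\delta_{u_i}.
\tag{S6}
$$

For each $k$, fix a bounded set $E_k$ of predictors from population $k$ with $\mu(E_k)>0$. Fix a set $F_0$ with $G_0^0(F_0)>0$ on which $y$ and $q(y)$ are bounded. Let $K_t=\{y\in\mathcal Y:|y|\le t\}$.

**Step 1: the coefficients.** Suppose that $\hat\psi$ does not converge to $\psi^0$ in probability. By compactness, some $\psi\ne\psi^0$ in $\Psi$ satisfies

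$$
\limsup_N\Pr(\|\hat\psi-\psi\|<\varepsilon)>0\quad\text{for every }\varepsilon>0.
$$

Put $\nu=e^{-\langle\psi,T\rangle}P$. If $g$ is continuous on $\mathbb R$ and $u$, $y$ and $T$ are bounded on $E\times F$, then (S5) gives

$$
\Big|\int_{E\times F}g(y)\,d(\hat\nu-\nu)\Big|\le c'\|\hat\psi-\psi\|+o_p(1)
$$

for a constant $c'$. Any finite list of such $\nu$-integrals is therefore a limit of realized values of the corresponding $\hat\nu$-integrals. So $\nu$ inherits the following two relations, which hold for $\hat\nu$ by (S6) and (3):

$$
\nu(E\times F)\,\nu(E_0\times F_0)=\nu(E\times F_0)\,\nu(E_0\times F),
\qquad
\int_{E_0\times K_t}(V-M_G)\,d\nu\le0 .
$$

In the first relation, $E$ is any bounded set and $F$ is any set on which $y$ and $q$ are bounded. In the second, $t$ is so large that $V>M_G$ outside $K_t$. Here $T$ is bounded on $E_0\times K_t$ because $q$ does not enter for population $0$.

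Let $t\to\infty$ in the second relation. Since $V-M_G\ge1$ outside a bounded set, the measure $\nu(E_0\times\cdot)$ is finite, and its normalization $G$ satisfies $\int V\,dG\le M_G$. The first relation says that $\nu=\kappa\otimes G$, with $\kappa=\nu(\cdot\times F_0)/G(F_0)$. Thus $P=e^{\langle\psi,T\rangle}(\kappa\otimes G)$, so $(\psi,G)$ gives the true conditional law. This contradicts (A2). Hence $\hat\psi\xrightarrow{p}\psi^0$.

**Step 2: the baselines and intercepts.** For a bounded Borel set $F$, (S6), (S5) and Step 1 give

$$
\hat\kappa(E_k)e^{-\hat\alpha_k}\hat G_k(F)
=\int_{E_k\times F}e^{-\eta_{\hat\psi}(u)y}\,d\hat P
\xrightarrow{p}\int_{E_k\times F}e^{-\eta_{\psi^0}(u)y}\,dP
=c_kG_k^0(F),
$$

where $c_k\in(0,\infty)$ does not depend on $F$. Taking ratios, $\hat G_k(F\mid K_t)\xrightarrow{p}G_k^0(F\mid K_t)$ for every Borel set $F$ and every large $t$. Conditioning on $K_t$ changes a probability by at most the mass outside $K_t$. Bounding that mass by (3), we get

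$$
|\hat G_k(F)-G_k^0(F)|\le G_k^0(K_t^c)+M_G\,e^{\hat\alpha_k}\sup_{y\in\mathcal Y\setminus K_t}\frac{e^{\hat\theta_k^\top q(y)}}{V(y)}+o_p(1),
\tag{S7}
$$

where an empty supremum is zero.

For $k=0$ we have $\hat\alpha_0=0$ and $\hat\theta_0=0$, so letting $t\to\infty$ shows that $\hat G_0(F)\xrightarrow{p}G_0^0(F)$. Integrals of bounded Borel functions then converge too. Together with Step 1, this gives

$$
J_k:=\int_{F_0}e^{\hat\theta_k^\top q}\,d\hat G_0\xrightarrow{p}e^{-\alpha_k^0}G_k^0(F_0)>0 .
$$

Hence $e^{\hat\alpha_k}=\hat G_k(F_0)/J_k\le1/J_k$ is bounded in probability. Now (S7) and (A4) show that $\hat G_k(F)\xrightarrow{p}G_k^0(F)$ for every $k$. In particular, $e^{\hat\alpha_k}=\hat G_k(F_0)/J_k\xrightarrow{p}e^{\alpha_k^0}$.

**Step 3: uniform convergence.** Given $\varepsilon>0$, choose finitely many points whose complementary open intervals each have $G_k^0$-mass at most $\varepsilon$. By Step 2, both $\hat G_k(y)$ and $\hat G_k(y-)$ converge at these points. Monotonicity gives
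$$\sup_y|\hat G_k(y)-G_k^0(y)|\le\varepsilon+o_p(1).$$
This proves uniform convergence, and hence weak convergence, in probability. Finally, $G_k^0\ll G_0^0$, so $G_k^0$ has no atoms if $G_0^0$ has none. Theorem 1 is proved. $\square$
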